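# The Chvátal-Gomory Closure of an Ellipsoid of Volume $V$ Can Have Order $V^{n(n-1)/(n+1)}$ Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Vielma proved that the Chvátal-Gomory (CG) closure of a rational ellipsoid is a polytope. We determine how many facets this polytope can have when it is full-dimensional and the dimension $n$ is fixed. For ellipsoids of large volume $V$, the maximum has order exactly $V^{n(n-1)/(n+1)}$ if $n\ge3$, and exactly $V^{2/3}\log V$ if $n=2$. The exponent is $n$ times the one in Andrews' theorem for integer hulls, and it is attained by an ellipsoid whose integer hull is a cross-polytope. For ellipsoids with semi-axes at most $R$, the maximum is $R^{2n-2\log_2 n+O(1)}$ up to factors depending only on $n$. The lower bounds come from explicit elongated ellipsoids. The upper bounds rest on a description of the places where the closure comes close to the boundary.

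## 1 Introduction

The Chvátal-Gomory (CG) closure [9] is one of the basic relaxations of integer programming. Schrijver [15] showed that the closure of a rational polyhedron is a polyhedron. Bockmayr and Eisenbrand [6] showed that in fixed dimension it has polynomially many facets. The first polyhedrality result for a curved body is due to Dey and Vielma [12], who treated rational ellipsoids. It was followed by results for strictly convex bodies [10], irrational polytopes [13] and all compact convex sets [11, 7]. These theorems say that finitely many cuts suffice, but they do not say how many.

For integer hulls the corresponding question is well understood. By Andrews' theorem [2], a full-dimensional lattice polytope of volume $V$ in $\mathbb R^n$ has $O(V^{(n-1)/(n+1)})$ vertices. The same bound holds for facets, and Bárány and Larman [4] showed that the integer hull of a ball attains it. The closure of a ball lies between the ball and its integer hull. So the volume estimate in [4], with standard bounds on polytopal approximation, gives at least order $V^{(n-1)/(n+1)}$ facets for the closure as well. In terms of the radius this is $R^{n(n-1)/(n+1)}$. We know of no stronger published lower bound for closures of ellipsoids.

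We show that the ball is far from the worst case. Among ellipsoids with a full-dimensional closure, the correct exponent of the volume is $n$ times larger, and there is an additional logarithm in the plane and only there. The correct exponent of the radius is $2n-2\log_2n$, up to an absolute additive constant.

Several ideas come from earlier work. We find lattice points in most caps by the flatness argument of [4]. The planar logarithm is a relative of the one in the vertex count of the integer hull of $\{x\in\mathbb R^2_+:x_1x_2\ge N\}$, studied by Alcántara, Blanco, Criado and Santos [1] and by Balog and Bárány [3]. Propositions 1 and 2 below are quantitative counterparts of the two separation results in [12].

Section 2 states the results and outlines the proofs. Section 3 collects tools from the geometry of numbers, and Section 4 proves the separation results. The main theorems are proved in Section 5, and Section 6 contains some remarks.

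## 2 Background, Main Results and Proof Outline

An *ellipsoid* is a set $T=c+AB\subset\mathbb R^n$, where $B$ is the Euclidean unit ball and $A$ is a non-singular real matrix. With $\sigma_T(a):=\max_{x\in T}\langle a,x\rangle$, its CG closure is
$$CC(T):=\bigcap_{a\in\mathbb Z^n}\{x\in\mathbb R^n:\langle a,x\rangle\le\lfloor\sigma_T(a)\rfloor\}.$$
Finitely many of these cuts define $CC(T)$, by [12] for rational data and by [10, 11] in general. When $CC(T)$ is full-dimensional, $f(T)$ denotes its number of facets.

Throughout, $n\ge2$ is fixed. We write $X\lesssim Y$ or $X=O(Y)$ for a bound with a constant depending only on $n$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Our examples are the ellipsoids
$$E_k(R):=\{(x,w)\in\mathbb R^k\times\mathbb R^{n-k}:\ |x|^2/R^2+|w|^2\le1\},\qquad 1\le k<n,$$
where $R$ is a large integer. They are rational. They contain all the vectors $\pm e_i$, so their closures are full-dimensional.

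**Theorem 1 (Volume).** *Let $T\subset\mathbb R^n$ be an ellipsoid whose CG closure is full-dimensional. Then*
$$f(T)\lesssim\begin{cases}\operatorname{vol}(T)^{2/3}\log(2+\operatorname{vol}(T))&\text{if }n=2,\\ \operatorname{vol}(T)^{n(n-1)/(n+1)}&\text{if }n\ge3.\end{cases}$$
*For $T=E_1(R)$ and all sufficiently large $R$, the reverse inequality $\gtrsim$ also holds.*

**Theorem 2 (Radius).** *Let $R\ge2$, and let $T\subset\mathbb R^n$ be an ellipsoid with semi-axes at most $R$ whose CG closure is full-dimensional. Then*
$$f(T)\lesssim R^{\,2n-2\log_2n+7}.$$
*For $k=\lceil\log_2n\rceil$ and all sufficiently large $R$, we have $f(E_k(R))\gtrsim R^{\,2n-2\log_2n-5}$.*

*Example 1.* The integer hull of $E_1(R)$ is the cross-polytope with vertices $\pm Re_1,\pm e_2,\dots,\pm e_n$. By Theorem 1, its closure has order $R^{n(n-1)/(n+1)}$ facets for $n\ge3$.

*Example 2.* In $\mathbb R^9$, Proposition 3 below gives $f(E_2(R))\gtrsim R^{28/3}$. For large $R$ this exceeds the number of integer points in the whole ball of radius $R$.

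The idea behind the lower bounds is the following. Fix the coefficients $a$ of the long variables $x$. The remaining coefficients and the right-hand side of a cut then range over the lattice points above a hyperboloid of size $R|a|$. For most $w$, one of these cuts gains almost a full unit from rounding. The boundary of the closure therefore follows a curved surface very accurately, which requires many facets. The accuracy improves as $|a|$ grows. For Theorem 2 we construct a direction in $\mathbb R^k$ along which only very long vectors $a$ are useful.

For the upper bounds, note that a facet with a long coefficient vector lies close to the boundary of $T$. We show that the closure can come close to the boundary only near an integer point, or where a short lattice vector is almost tangent. This confines the facet-defining cuts to a few small convex regions, in which we count them.

## 3 Notation and Standard Results from the Geometry of Numbers

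Let $\lambda_i(\Gamma)$ denote the successive minima of a lattice $\Gamma$ of rank $d\le n+1$, and let $\Gamma^*$ be its dual. We use the following facts [5, 8].

- **(F1)** $\Gamma$ has a *reduced* basis, with $|b_i|\asymp\lambda_i(\Gamma)$ and $\prod_i|b_i|\asymp\det\Gamma$. For such a basis, $|x|\asymp\max_i|\langle x,b_i\rangle|/|b_i|$.
- **(F2)** $\lambda_i(\Gamma)\lambda_{d+1-i}(\Gamma^*)\asymp1$.
- **(F3)** A ball of radius $r$ contains $\lesssim\prod_i(1+r/\lambda_i(\Gamma))$ points of $\Gamma$. An origin-symmetric convex body $G$ contains $\gtrsim\operatorname{vol}(G)/\det\Gamma$ points of $\Gamma$.
- **(F4)** If $F$ is a fundamental domain, then a convex body $G$ contains at most $\operatorname{vol}(G+F)/\det\Gamma$ points of any translate of $\Gamma$.
- **(F5)** A convex body without integer points has width $O(1)$ with respect to some non-zero integer linear functional.

We also use a theorem of Reisner, Schütt and Werner [14]. For $d\ge2$, every $d$-dimensional polytope $P$ with $m\ge m_0(d)$ vertices has a vertex whose deletion reduces the volume of the convex hull by at most $c(d)\,m^{-(d+1)/(d-1)}\operatorname{vol}(P)$. This gives a version of Andrews' theorem for cones. Put
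$$\beta:=\frac{n-1}{n+1}.$$

**Lemma 1.** *Let $\Gamma$ be a lattice and $G$ an origin-symmetric convex body in $\mathbb R^{d+1}$, where $d\le n$. Suppose no element of $X\subset G\cap\Gamma$ is a non-negative combination of the others. Then $|X|\lesssim|G\cap\Gamma|^\beta$.*

*Proof.* We use induction on $d$. If $d\le1$, then $|X|\le4$. Let $d\ge2$. After a linear map, $B\subset G\subset\sqrt{d+1}\,B$. Split $X$ into $2(d+1)$ classes according to the position and sign of a coordinate of largest absolute value. A class that spans a proper subspace is handled by induction.

Consider any other class, with $m$ elements, and say $x_0=\|x\|_\infty$ on it. The points $x/x_0$ are the vertices of a $d$-polytope inside a cube of side 2. If $m\ge m_0(d)$, delete the vertex supplied by [14]. The part removed contains a non-degenerate simplex spanned by vertices, up to its boundary. If $x^0,\dots,x^d\in X$ correspond to these vertices, then by (F3)
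$$m^{-\frac{d+1}{d-1}}\gtrsim\frac{|\det(x^0,\dots,x^d)|}{d!\,x^0_0\cdots x^d_0}\gtrsim\det\Gamma\gtrsim\frac1{|G\cap\Gamma|}.$$
The lemma follows because $(d-1)/(d+1)\le\beta$. ∎

For the upper bounds we map $T$ to $B$ by $x\mapsto A^{-1}(x-c)$. Then $\mathbb Z^n$ becomes a *grid* $Y=y_0+L$, that is, a translate of a lattice $L$. For any grid we set
$$\Lambda:=L^*,\qquad V:=\det\Lambda,\qquad \ell:=1/\lambda_1(L).$$
Thus $V\asymp\operatorname{vol}(T)$, and $\ell$ is at most the largest semi-axis of $T$.

For $a\in\Lambda$, let $h(a)$ be the largest element of $\langle a,y_0\rangle+\mathbb Z$ that is at most $|a|$. The closure becomes
$$Q:=\{z:\langle a,z\rangle\le h(a)\ \ \forall a\in\Lambda\}\subset B.$$
Note that $h(a)>|a|-1$, and that $h(a)-\langle a,y\rangle\in\mathbb Z$ for all $y\in Y$. The vectors $(a,h(a))$ belong to the lattice
$$\tilde\Lambda:=\{(a,s):a\in\Lambda,\ s\in\langle a,y_0\rangle+\mathbb Z\}.$$

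Call the grid *wide* if $\lambda_1(\Lambda)\ge1/2$. If $Q$ is full-dimensional, the grid is wide, because for $a\neq0$ the number $h(a)+h(-a)\le2|a|$ is a positive integer. By (F1)–(F3), a wide grid has the following properties.

- $1\lesssim\ell\lesssim V\lesssim\ell^n$.
- $\Lambda$ has a fundamental parallelepiped of diameter $O(\ell)$.
- A ball of radius $O(1)$ contains $O(V)$ points of $Y$.

Let $p\in L$ be primitive, and let $\pi$ be the orthogonal projection onto $p^\perp$. We mark the data of the grid $Y':=\pi Y$ with primes. We have $\Lambda'=\Lambda\cap p^\perp$, so $Y'$ is wide if $Y$ is. Moreover,
$$\pi Q\subset Q',\qquad V'=V|p|,\qquad \ell'\lesssim\ell^2|p|.\tag{1}$$
The last bound holds because a rank-two sublattice spanned by $p$ and $x$ has determinant $|p||\pi x|\gtrsim\ell^{-2}$.

## 4 Separation

### 4.1 Points of the Closure Near the Boundary

For $0<\delta\le1$, let $S(\delta)$ be the set of unit vectors $u$ such that $\langle u,z\rangle\ge1-\delta$ for some $z\in Q$. The two propositions below hold for grids in every dimension from 1 to $n$.

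**Proposition 1.** *There is a constant $C_0\ge1$ such that every $u\in S(\delta)$ satisfies at least one of the following.*

*(i) There is a primitive $p\in L$ with $|p|\le C_0\sqrt\delta$ and $|\langle p,u\rangle|\le C_0\delta$.*

*(ii) There is $y\in Y$ with $|y-u|\le C_0\sqrt\delta$ and $\big||y|^2-1\big|\le C_0\delta$.*

*Proof.* Let $\Phi$ be the symmetric linear map that multiplies $u$ by $\delta$ and $u^\perp$ by $\sqrt\delta$. Take $z\in Q$ with $\langle u,z\rangle\ge1-\delta$. Since $z\in B$, we have $z=u+\Phi\zeta$ with $|\zeta|\le2$.

Suppose (i) fails. Then $\lambda_1(\Phi^{-1}L)>C_0$. If $C_0$ is large, (F1) and (F2) give a reduced basis $(\Phi b_i)$ of the dual lattice $\Phi\Lambda$ with $\sum_i|\Phi b_i|\le1/200$.

Consider $v\in\Lambda$ with $|\Phi v-u/50|\le1/100$. Write $\Phi v=\alpha u+\xi$ with $\xi\perp u$. Then
$$|v|-\langle v,z\rangle=(|v|-\langle v,u\rangle)-\langle\Phi v,\zeta\rangle\le\frac{|\xi|^2}{2\alpha}+\frac6{100}<\frac1{10}.$$
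Since $\langle v,z\rangle\le h(v)\le|v|$, it follows that $\langle v,z-y_0\rangle\in\mathbb Z+[-1/10,0]$.

Some $v_0\in\Lambda$ has $|\Phi v_0-u/50|\le1/200$. Comparing $v_0+v$ with $v_0$, we see that $\langle v,z-y_0\rangle$ is within $1/10$ of an integer for every $v\in\Lambda$ with $|\Phi v|\le1/200$.

If the first $J$ multiples of a real number are all within $1/10$ of an integer, then the number is within $1/(10J)$ of an integer. Taking $J=\lfloor1/(200|\Phi b_i|)\rfloor\geq 1$, we find that $\langle b_i,z-y_0\rangle$ is within $O(|\Phi b_i|)$ of an integer. The $b_i$ form a basis of $L^*$, so some $y\in Y$ has $|\langle b_i,z-y\rangle|\lesssim|\Phi b_i|$ for all $i$.

By (F1), $|\Phi^{-1}(z-y)|\lesssim1$, and hence $|\Phi^{-1}(y-u)|\lesssim1$. Thus $|y-u|\lesssim\sqrt\delta$ and $|\langle y-u,u\rangle|\lesssim\delta$, with constants independent of $C_0$. This gives (ii). ∎

Alternative (i) lets us pass to a lower dimension. For unit vectors $u,\nu$ and $z\in B$, the identity $2(1-\langle u,z\rangle)=|u-z|^2+1-|z|^2$ implies
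$$1-\langle\nu,z\rangle\le|u-\nu|^2+2(1-\langle u,z\rangle).\tag{2}$$

**Lemma 2.** *In alternative (i), put $\theta:=C_0\delta/|p|\ge\sqrt\delta$ and suppose $\theta\le1/2$. Then $u':=\pi u/|\pi u|$ satisfies $|u-u'|^2\le2\theta^2$ and $u'\in S'(4\theta^2)$.*

*Proof.* The component of $u$ along $p$ has length at most $\theta$. Hence $|u-u'|^2\le2-2\sqrt{1-\theta^2}\le2\theta^2$. Now apply (2) with $\nu=u'$, and use $\pi Q\subset Q'$. ∎

Alternative (ii) can occur in only a few places.

**Lemma 3.** *Let $Y\subset\mathbb R^n$ be wide and $0<\delta\le1$. The points $y\in Y$ with $\big||y|^2-1\big|\le C_0\delta$ are covered by $O(V/\ell)$ segments of length $O(\sqrt\delta)$. If $\delta\le\ell^{-2}$, there are $O(V/\ell)$ such points.*

*Proof.* Let $p$ be a shortest vector of $L$. By (1), the points lie on $O(V')=O(V/\ell)$ lines parallel to $p$. On each line, $|y|^2$ equals a constant plus the square of an arc-length parameter. So the points on it lie in two segments of length $O(\sqrt\delta)$. Consecutive grid points on the line are $1/\ell$ apart. ∎

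Near a grid point that is close to the sphere, the closure lies in a pointed cone. Given a unit vector $\nu$, we write $v=v_\parallel\nu+v_\perp$ with $v_\perp\perp\nu$.

**Proposition 2.** *There is a constant $C_1$ with the following property. Let $Y$ be wide, let $y\in Y$ satisfy $|y|\ge1-1/(4C_1\ell^2)$, and put $\nu:=y/|y|$. Then*
$$|z_\perp|\le C_1\ell\,\langle\nu,y-z\rangle\qquad\forall z\in Q.\tag{3}$$
*In particular,*
$$v_\parallel>C_1\ell|v_\perp|\ \text{ and }\ z\in Q\setminus\{y\}\quad\Longrightarrow\quad\langle v,z-y\rangle<0.\tag{4}$$

*Proof.* Since $\ell\gtrsim1$, we have $y\ne0$ if $C_1$ is large. Take any real vector $v$ with $v_\parallel=C_1\ell^2$ and $|v_\perp|\le\ell$. It is a convex combination of vectors $a\in\Lambda$ with $|a-v|\lesssim\ell$. For large $C_1$, each of them satisfies $C_1\ell^2/2\le a_\parallel\le2C_1\ell^2$ and
$$|a|-\langle a,y\rangle\le\frac{|a_\perp|^2}{2a_\parallel}+a_\parallel(1-|y|)<1.$$
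Hence $h(a)\le\langle a,y\rangle$. Averaging these cuts gives $\langle v,z-y\rangle\le0$ on $Q$. Maximizing over $v_\perp$ gives (3), and (4) follows from (3). ∎

### 4.2 Deep Cuts for Elongated Ellipsoids

Here we use the original coordinates of $E_k(R)$. Put $m:=n-k$ and $\rho(w):=\sqrt{1-|w|^2}$. The support function is $\sigma(a,b)=\sqrt{R^2|a|^2+|b|^2}$. For $a\ne0$ and $|w|<1$, the Cauchy-Schwarz inequality gives
$$g_{a,w}(b):=\sigma(a,b)-R|a|\rho(w)-\langle b,w\rangle\ge0.\tag{5}$$
Equality holds at $b_0=R|a|w/\rho(w)$. The Hessian of $g_{a,w}$ has norm at most $1/(R|a|)$.

By (5), a point $(x,w)$ with $\langle a,x\rangle\le R|a|\rho(w)-1$ satisfies every cut whose first block of coefficients is $a$. The next lemma is an approximate converse.

Fix a large constant $C_*$. Call $w$ *$(\eta,H)$-good* if no non-zero $(q,P)\in\mathbb Z\times\mathbb Z^m$ satisfies both $|q|\le C_*/\eta$ and $|qw-P|\le C_*/H$.

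**Lemma 4.** *Let $a\in\mathbb Z^k\setminus\{0\}$, and let $w$ be $(\eta,H)$-good with $|w|<1$. Suppose $g_{a,w}(b)\le\eta/2$ whenever $|b-b_0|\le H$. Then every $(x,w)\in CC(E_k(R))$ satisfies*
$$\langle a,x\rangle\le R|a|\rho(w)-1+\eta.$$

*Proof.* Consider the convex body
$$\{(b,s):\ |b-b_0|\le H,\ \ 2\eta/3\le s-\langle b,w\rangle-R|a|\rho(w)\le\eta\}.$$
Its width with respect to the functional $qs-\langle P,b\rangle$ is $|q|\eta/3+2H|qw-P|$. This exceeds $C_*/3$ for every non-zero integer $(q,P)$. By (F5), the body contains an integer point $(b,s)$. For this point $s>\sigma(a,b)$, so $\langle a,x\rangle+\langle b,w\rangle\le s-1$ on the closure. ∎

We also need a direction that no short integer vector approximates well. For $R\ge625$, put $M_1:=1$ and $M_{k+1}:=\sqrt{RM_k}/25$. Then $1\le M_k\le R$ and $M_k\asymp R^{1-2^{1-k}}$.

**Lemma 5.** *There is a unit vector $\nu_k\in\mathbb R^k$ such that every $a\in\mathbb Z^k\setminus\{0\}$ with $|a|-\langle a,\nu_k\rangle\le2/R$ has $|a|\ge M_k$.*

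*Proof.* Take $\nu_1=1$. Given $\nu_k$, put $\nu_{k+1}:=(\nu_k\cos\varphi,\ \sin\varphi)$, where $\varphi$ is the acute angle with $1-\cos\varphi=3/(RM_k)$. Then $\sin\varphi\le\sqrt{6/(RM_k)}$.

Suppose $a\in\mathbb Z^{k+1}\setminus\{0\}$ has $|a|-\langle a,\nu_{k+1}\rangle\le2/R$ and $|a|<M_{k+1}$. Then
$$\big|a-|a|\nu_{k+1}\big|^2=2|a|\,(|a|-\langle a,\nu_{k+1}\rangle)\le4/25.$$
So the last coordinate of $a$ has absolute value at most $2/5+\sqrt6/25<1$. Therefore $a=(a',0)$ with $a'\neq0$, and
$$|a'|-\langle a',\nu_k\rangle\cos\varphi\le2/R.$$
This forces $\langle a',\nu_k\rangle>0$, and hence $|a'|-\langle a',\nu_k\rangle\le2/R$. By induction, $|a'|\ge M_k$. The left side of the last display is then at least $(1-\cos\varphi)M_k=3/R$, a contradiction. ∎

## 5 Proof of Main Theorems

### 5.1 Lower Bounds

**Proposition 3.** *Let $1\le k<n$ and $m=n-k$. For all sufficiently large $R$,*
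$$f(E_k(R))\gtrsim R^{\,(2-2^{1-k})\,m(m+1)/(m+2)}.$$

*Proof.* Let $\nu=\nu_k$. For $|w|\le1/2$, define
$$r(w):=\max\{r:(r\nu,w)\in CC(E_k(R))\},\qquad r_0(w):=\inf_{a\in\mathbb Z^k,\ \langle a,\nu\rangle>0}\frac{R|a|\rho(w)-1}{\langle a,\nu\rangle}.$$
We have $r_0\ge R\rho-1>0$. The Hessian of $\rho$ is at most $-I$. So $r_0(w)+R|w|^2/2$ is an infimum of concave functions, and is therefore concave.

We first check that $(r_0(w)\nu,w)$ lies in the closure. For every integer $a\ne0$ we have $r_0(w)\langle a,\nu\rangle\le R|a|\rho(w)-1$, so the cuts with $a\neq0$ hold by (5). The cuts with $a=0$ hold because $\langle b,w\rangle\le|b|/2\le\lfloor|b|\rfloor$. Thus $r$ is well defined and $r\ge r_0$.

Next, for a large constant $K$, put
$$t:=RM_k,\qquad\eta:=Kt^{-m/(m+2)},\qquad H:=\sqrt{\eta t}.$$
For large $R$ we have $H>C_*$, so a pair with $q=0$ cannot prevent $w$ from being good. For each $q\ne0$, the points $w\in[-1/2,1/2]^m$ with $\operatorname{dist}(qw,\mathbb Z^m)\le C_*/H$ have measure $O(H^{-m})$. Hence the points that are not $(\eta,H)$-good have measure
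$$O(\eta^{-1}H^{-m})=O(K^{-(m+2)/2}).$$
Fix $K$ so that at least half of the ball $|w|\le1/2$ is good.

We claim that every good $w$ in this ball satisfies
$$r(w)\le r_0(w)+2\eta/M_k.\tag{6}$$
If $r_0(w)\ge R\rho(w)$, this holds because the closure lies in the ellipsoid. Otherwise the infimum defining $r_0(w)$ may be restricted to vectors $a$ with $|a|-\langle a,\nu\rangle<1/(R\rho(w))\le2/R$. By Lemma 5 these have $|a|\ge M_k$, and so $\langle a,\nu\rangle\ge M_k/2$. They also have $g_{a,w}(b)\le H^2/(2t)=\eta/2$ for $|b-b_0|\le H$. Applying Lemma 4, dividing by $\langle a,\nu\rangle$ and taking the infimum gives (6).

Finally, $r$ is the minimum of at most $f(E_k(R))$ affine functions $\phi$, each of which satisfies $\phi\ge r_0$. If one such $\phi$ equals $r$ at two good points $w_1,w_2$, then
$$0\le(\phi-r_0)\Big(\frac{w_1+w_2}2\Big)\le\frac{2\eta}{M_k}-\frac R8|w_1-w_2|^2.$$
So each $\phi$ accounts for a set of good points of diameter at most $4\sqrt{\eta/t}$. It follows that
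$$f(E_k(R))\gtrsim(t/\eta)^{m/2}\asymp t^{m(m+1)/(m+2)}.$$
Since $t\asymp R^{2-2^{1-k}}$, this is the stated bound. ∎

In the plane, the cuts with $a=0$ remove nothing from $E_1(R)$. We can therefore repeat the argument on many scales as $w$ approaches 1.

**Proposition 4.** *If $n=2$, then $f(E_1(R))\gtrsim R^{2/3}\log R$ for all sufficiently large $R$.*

*Proof.* Let $D$ be a power of 2 with $4\le D\le\sqrt R$. Put $I_D:=[1-2/D,\,1-1/D]$ and $t:=RD^{3/2}$. On $I_D$ we have $\rho\asymp D^{-1/2}$, so $r_0:=R\rho-1$ is positive and $-r_0''\asymp t$.

Let $r(w)$ be the largest $x$ such that $(x,w)$ lies in the closure. The point $(r_0(w),w)$ satisfies the cuts with $a\ne0$ by (5), and those with $a=0$ because $|w|\le1$. Thus $r\ge r_0$ on $I_D$.

Take $a=1$ and $w\in I_D$. Then $b_0\asymp R\sqrt D$, and for $b\ge b_0/2$ we have
$$g_{1,w}''(b)=R^2(R^2+b^2)^{-3/2}\lesssim1/t.$$
Put $\eta:=Kt^{-1/3}$ and $H:=c\sqrt{\eta t}=c\sqrt K\,R^{1/3}\sqrt D$, where $c$ is a small absolute constant and $K$ is chosen below. For large $R$ we have $C_*D<H\le b_0/2$. Lemma 4 therefore gives $r(w)\le r_0(w)+\eta$ at every good $w\in I_D$.

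If $w\in I_D$ is not good, then $|q(1-w)-P|\le C_*/H<1/D$ for some integers $P$ and $1\le q\le C_*/\eta$. This forces $1\le P\le3q/D$. Such points $w$ have measure at most
$$\sum_{q\le C_*/\eta}\frac{3q}D\cdot\frac{2C_*}{qH}\le\frac{6C_*^2}{cK^{3/2}D}.$$
Choose $K$ so that this is at most $1/(2D)$.

By the midpoint argument of Proposition 3, each linear piece of $r$ accounts for a set of good points of $I_D$ of diameter $\lesssim\sqrt{\eta/t}\asymp t^{-2/3}$. So $\gtrsim t^{2/3}/D=R^{2/3}$ pieces meet $I_D$. All but $O(1)$ of them lie in the interior of $I_D$. Summing over the $\asymp\log R$ values of $D$ completes the proof. ∎

### 5.2 The Bound in Terms of Volume

We return to the normalization of Section 3 and assume that $Q$ is full-dimensional. For each facet, choose one $a\in\Lambda$ whose cut defines it. Let $\mathcal A$ be the set of chosen vectors. None of the vectors $(a,h(a))$, $a\in\mathcal A$, is a non-negative combination of the others. Since $h(a)>|a|-1$,
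$$a\in\mathcal A,\quad|a|\ge\tau\ge1\quad\Longrightarrow\quad a/|a|\in S(1/\tau).\tag{7}$$
Put $W:=(\ell^{n+1}/V)^\beta$. Since $\ell\lesssim V$,
$$(V/\ell)\,W=V^{1-\beta}\ell^{\,n-2}\lesssim V^{n\beta}.\tag{8}$$

We begin with the longest cuts.

**Proposition 5.** *There is a constant $C_2$ such that $\mathcal A$ has $O((V/\ell)W)$ elements with $|a|\ge C_2\ell^2$.*

*Proof.* We take $C_2$ large. The implied constants below do not depend on it. Let $a\in\mathcal A$ with $|a|\ge C_2\ell^2$, and apply Proposition 1 to $u=a/|a|$ and $\delta=1/|a|$. Alternative (i) fails because $C_0\sqrt\delta<1/\ell$. So we obtain a point $y\in Y$ as in (ii). By Lemma 3, applied with $\delta=1/(C_2\ell^2)$, there are $O(V/\ell)$ possibilities for $y$. Proposition 2 applies to each of them.

With $\nu=y/|y|$, we have
$$|a_\perp|\lesssim\sqrt{|a|},\qquad a_\parallel=|a|+O(1),\qquad\langle a,y\rangle=|a|+O(1).$$
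Hence the integer $\kappa:=\langle a,y\rangle-h(a)$ is $O(1)$. Choose $z\ne y$ on the facet of $a$, so that $\langle a,z-y\rangle=-\kappa$. For large $C_2$, (4) applies to $v=a$ and gives $\kappa\ge1$. Consequently $|a|<h(a)+1\le\langle a,y\rangle$.

We next show that $|a_\perp|\lesssim\ell$. Choose $b\in\Lambda$ within distance $O(\ell)$ of $a_\parallel\nu/(2\kappa)$. For large $C_2$, (4) applies to $v=a-\kappa b$ and gives $\langle b,z-y\rangle>-1$. Thus $h(b)>\langle b,y\rangle-1$, and by integrality $|b|\ge h(b)\ge\langle b,y\rangle$. Comparing this with $|a|<\langle a,y\rangle$ shows that $a$ makes a smaller angle with $\nu$ than $b$ does. Hence
$$|a_\perp|\le a_\parallel|b_\perp|/b_\parallel\lesssim\ell.$$

Now group the vectors $a$ according to the pair $(y,\kappa)$. There are $O(V/\ell)$ groups. If $a$ and $a'$ are in the same group and $z$ is as above, then $\langle a-a',z-y\rangle\ge0$. By (4), $(a-a')_\parallel\le C_1\ell|(a-a')_\perp|\lesssim\ell^2$.

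Fix a member $a_0$ of the group. By symmetry, all differences $a-a_0$ lie in an origin-symmetric cylinder of length $O(\ell^2)$ and radius $O(\ell)$. By (F4), this cylinder contains $O(\ell^{n+1}/V)$ points of $\Lambda$.

The inequalities $\langle a,z-y\rangle\le-\kappa$ of the group define distinct facets, so no member is a convex combination of the others. Lemma 1, applied to the vectors $(a-a_0,1)\in\Lambda\times\mathbb Z$, shows that the group has $O(W)$ members. ∎

*Proof of Theorem 1.* Since $\operatorname{vol}(E_1(R))\asymp R$, the lower bounds are Proposition 3 with $k=1$ and Proposition 4.

For the upper bound, let $C_3$ be a large constant. The body $\{(a,s):|a|\le2C_3V,\ |s|\le2C_3V+1\}$ contains $O(V^n)$ points of $\tilde\Lambda$ by (F4). By Lemma 1, $\mathcal A$ has $O(V^{n\beta})$ elements with $|a|\le2C_3V$. In view of Proposition 5 and (8), it remains to count the elements with $\tau\le|a|<2\tau$, where $\tau$ is a power of 2 and
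$$C_3V\le\tau\le C_2\ell^2.\tag{9}$$

Let $p$ be a shortest vector of $L$, and project along $p$. By (1), $V'=V/\ell$ and $\ell'\lesssim\ell$. Also $\ell'\lesssim V'$, since $Y'$ is wide. Therefore
$$\ell\ell'\lesssim V,\qquad\ell'\lesssim\sqrt\tau.$$
The layers of $\Lambda$ parallel to $p^\perp$ are $\ell$ apart. So $\Lambda$ has a fundamental domain $F$ that is the sum of a segment of length $\ell$ parallel to $p$ and a subset of $p^\perp$ of diameter $O(\sqrt\tau)$.

By (7), Proposition 1 applies to $u=a/|a|$ and $\delta=1/\tau$. We consider its two alternatives.

**Case 1: alternative (ii) holds.** By Lemma 3, $u$ is within $O(\tau^{-1/2})$ of one of $O(V/\ell)$ unit vectors $\nu$. For a fixed $\nu$,
$$|a_\parallel|\le2\tau,\qquad|a_\perp|\lesssim\sqrt\tau,\qquad|h(a)-a_\parallel|\lesssim1.$$
By (F4) with the domain $F$, the body defined by these bounds contains $\lesssim\tau\,\ell\,\tau^{(n-2)/2}/V$ points of $\tilde\Lambda$. By Lemma 1, the number of vectors $a$ in this case is
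$$\lesssim(V/\ell)\,W\,(\tau/\ell^2)^{n\beta/2}.\tag{10}$$

**Case 2: alternative (i) holds.** Two independent vectors of $L$ of length at most $C_0/\sqrt\tau$ would give $V\gtrsim\lambda_n(\Lambda)\lambda_{n-1}(\Lambda)\gtrsim\tau$. For large $C_3$ this contradicts (9). So the vector in (i) is $\pm p$.

In Lemma 2 we then have $\theta=C_0\ell/\tau\lesssim1/(C_3\ell')$. For large $C_3$ the lemma applies, and alternative (i) fails for $u'\in S'(4\theta^2)$ because $2C_0\theta<1/\ell'$. Hence there is $y'\in Y'$ with
$$|y'-u'|\lesssim\theta,\qquad|y'|=1+O(\theta^2).$$
There are $O(V/\ell)$ possibilities for $y'$. For large $C_3$, Proposition 2 applies to $y'$ in the grid $Y'$.

Put $\nu:=y'/|y'|$, so that $|u-\nu|\lesssim\theta$. Let $v''$ denote the component of a vector $v$ orthogonal to both $p$ and $\nu$. Take $z$ on the facet of $a$. Then $|u-z|\le\sqrt{2/\tau}$, and $1-\langle\nu,z\rangle\lesssim\theta^2$ by (2). Applying (3) to $\pi z\in Q'$ gives $|z''|\lesssim\ell'\theta^2$. Consequently
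$$|a''|\lesssim\tau\ell'\theta^2+\sqrt\tau\lesssim\ell\psi,\qquad\text{where }\ \psi:=\frac V\tau+\frac{\sqrt\tau}\ell.$$
The other coordinates of $(a,h(a))$ satisfy
$$|\langle a,\nu\rangle|\le2\tau,\qquad|\langle a,p/|p|\rangle|\lesssim\ell,\qquad|h(a)-\langle a,\nu\rangle|\lesssim1+\tau\theta^2\lesssim\ell^2/\tau.$$
Since $\ell\psi\ge\sqrt\tau$, (F4) shows that the number of points of $\tilde\Lambda$ in the body defined by these four bounds is
$$\lesssim\frac{\tau\cdot\ell\cdot(\ell\psi)^{n-2}}{V}\cdot\frac{\ell^2}{\tau}=\psi^{n-2}\,\frac{\ell^{n+1}}V.$$
By Lemma 1, the number of vectors $a$ in this case is
$$\lesssim(V/\ell)\,W\,\psi^{(n-2)\beta}.\tag{11}$$

We now sum over the powers of 2 in the range (9). The last factors in (10) have a bounded sum. If $n\ge3$, so do the last factors in (11), since both $V/\tau$ and $\sqrt\tau/\ell$ run through bounded geometric sequences. If $n=2$, the last factors in (11) equal 1, and there are $O(\log(2+V))$ of them. The theorem follows from (8). ∎

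### 5.3 The Bound in Terms of Radius

*Proof of Theorem 2.* For the lower bound, write $k=\lceil\log_2n\rceil=\log_2n+x$ with $0\le x<1$, and note that $1\le k<n$. Since $m(m+1)/(m+2)\ge m-1$, the exponent in Proposition 3 is at least
$$(2-2^{1-k})(n-k-1)\ge2n-2\log_2n-2-(2x+2^{1-x})\ge2n-2\log_2n-5.$$

For the upper bound we may assume that $R$ is large, since increasing $R$ preserves the hypothesis. We have $\ell\le R$ and $V\lesssim R^n$. By Proposition 5 and the identity in (8), $\mathcal A$ has $O(R^n)$ elements with $|a|\ge C_2R^2$. Since the grid is wide, $\mathcal A$ has $O(R^{3n/2})$ elements with $|a|\le2R^{3/2}$.

It remains to count the elements with $\tau\le|a|<2\tau$, where $\tau$ is a power of 2 with $R^{3/2}\le\tau\le C_2R^2$. Put
$$\varepsilon:=\max\{1/n,\ 2-\log_R\tau\},\qquad\varepsilon_i:=2^i\varepsilon.$$
Then $1/n\le\varepsilon\le1/2$ and $R^{2-\varepsilon}\le\tau\lesssim R^{2-\varepsilon+1/n}$. Let $j$ be the largest integer with $\varepsilon_j\le1/2$. Thus $0\le j\le\log_2n-1$.

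**A tree of projections.** We build a rooted tree of depth at most $j$. A node at depth $i$ carries a wide grid $Y_i$ of dimension $n-i$ and two numbers $\delta_i,R_i$. The data of $Y_i$ are denoted by $L_i,\Lambda_i,V_i,\ell_i,S_i$.

The root carries $Y$, $\delta_0=R^{\varepsilon-2}$ and $R_0=R$. A node at depth $i<j$ has one child for each primitive $p\in L_i$ with $|p|\le C_0\sqrt{\delta_i}$. This child carries the projection of $Y_i$ along $p$, together with
$$\delta_{i+1}:=(2C_0\delta_i/|p|)^2\ge\delta_i,\qquad R_{i+1}:=R_i^2|p|.$$
Note that $R_{i+1}^2\delta_{i+1}=4C_0^2(R_i^2\delta_i)^2$. By induction, using (1) and $1/\ell_i\le|p|\le C_0\sqrt{\delta_i}$, we obtain
$$\ell_i\lesssim R_i,\qquad R_i^2\delta_i\asymp R^{\varepsilon_i},\qquad R\lesssim R_i\lesssim R^{1+\varepsilon_i/2}\le R^{5/4}.\tag{12}$$
In particular, $\delta_i\lesssim R^{\varepsilon_i-2}$ is small and $1\le\tau\delta_i\lesssim R^{\varepsilon_i}$. Also $V_{i+1}\le V_i\lesssim R^{5/4}V_{i+1}$.

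Each successive minimum $\lambda$ of $\Lambda_i$ satisfies $1\lesssim\lambda\lesssim R_i$. So (12) gives
$$\sqrt{\delta_i}\,\lambda\lesssim R_i^{\varepsilon_i/2-1}\lambda\lesssim\lambda^{\varepsilon_i/2}.$$
By (F1)–(F3), a node at depth $i$ therefore has $O(V_i^{\varepsilon_i/2})$ children.

For a node $\omega$ at depth $d$, let $\Pi(\omega)$ be the product of the numbers of children of its proper ancestors. We have $\sum_{i<d}\varepsilon_i\le1/2$ and $\sum_{i<d}(d-i)\varepsilon_i\le1$, so
$$\Pi(\omega)\lesssim\prod_{i<d}\big(R^{5(d-i)/4}V_d\big)^{\varepsilon_i/2}\lesssim R^{5/8}V_d^{1/4}.\tag{13}$$
In any rooted tree, the sum of $1/\Pi(\omega)$ over the nodes at a given depth is at most 1.

**Assigning cuts to nodes.** Each vector $a$ starts at the root, where $a/|a|\in S(\delta_0)$ by (7). Suppose $a$ has reached a node at depth $i<j$, and its normalized projection $u_i$ onto the span of $L_i$ lies in $S_i(\delta_i)$.

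If alternative (i) of Proposition 1 holds for $u_i$, we move $a$ to a corresponding child. Lemma 2 gives $u_{i+1}\in S_{i+1}(\delta_{i+1})$. Otherwise $a$ stops, and alternative (ii) holds. Every vector that reaches depth $j$ also stops.

If $a$ moves from depth $i$ along $p$, then $|\langle a,p\rangle|\le2C_0\tau\delta_i$. On a coset of $\Lambda_i$, the values of $\langle a,p\rangle$ differ by integers, and each value determines a coset of $\Lambda_{i+1}$. So the number of cosets of $\Lambda_d$ met by the vectors that reach a given node at depth $d$ is
$$\lesssim\prod_{i<d}\tau\delta_i\lesssim R^{1/2}.\tag{14}$$
Each of these cosets projects bijectively onto a translate of $\Lambda_d$ in the span of $\Lambda_d$.

**Counting.** Let $N(\omega)$ be the number of vectors that stop at $\omega$. The total number that stop at depth $d$ is at most the maximum of $N(\omega)\Pi(\omega)$ over the nodes at that depth.

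Suppose $d<j$. By alternative (ii), the projection of $a$ lies within distance $O(\tau\sqrt{\delta_d})=O(R^{5/4})$ of one of $O(V_d)$ segments of length $O(R^2)$. By (F4) and (12), each coset contributes $O(R^{2+5(n-1)/4})$ vectors. Together with (13), (14) and $V_d\lesssim R^n$, this gives
$$N(\omega)\Pi(\omega)\lesssim R^{3n/2+2}.$$

Suppose $d=j$. Since $\ell_j\lesssim\tau$, each coset contributes $O(\tau^{n-j}/V_j)$ vectors. By (13) and (14),
$$N(\omega)\Pi(\omega)\lesssim R^{9/8}\tau^{n-j}\lesssim R^{\,2n-2j-n\varepsilon+j\varepsilon+17/8}.$$
The choice of $j$ gives $j>\log_2(1/\varepsilon)-2$ and $j\varepsilon\le1/4$. Also $2\log_2x-x\le1/4$ for all $x>0$. Taking $x=n\varepsilon$, we find that the last exponent is at most $2n-2\log_2n+53/8$.

The exponent $3n/2+2$ obeys the same bound for all $n\ge2$. There are $O(\log R)$ values of $\tau$, and $53/8<7$. This proves the theorem. ∎

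## 6 Remarks

Theorem 1 needs a non-degeneracy hypothesis, as Andrews' theorem does. For $0<\epsilon<1$, the ellipsoid $\{(x,x_n):|x|^2/R^2+x_n^2/\epsilon^2\le1\}$ has the same closure as its section by $x_n=0$. Its volume tends to zero with $\epsilon$. We have not studied whether the hypothesis can be dropped from Theorem 2.

The planar logarithm is related to a difficulty pointed out in [12]: a supporting inequality may already have an integral right-hand side, so that rounding it gains nothing. For $E_1(R)$ in the plane this is the inequality $w\le1$, and each of about $\log R$ scales near it contributes order $R^{2/3}$ facets. The same tangency occurs for $n\ge3$. There Proposition 2 narrows the closure in the remaining $n-2$ directions, and the sum over scales converges.

For a given $n$, Theorem 2 locates the optimal exponent of $R$ only within an interval of length 12. Its exact value remains open.
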